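# Minimax behavior of binned kernel density estimators for max-norm isotropic random fields without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study pointwise estimation of the limiting density of a locally non-stationary random field observed on $\{1,\dots,n\}^N$. As in the work of Harel, Lenain and Ngatchou-Wandji, the two-site densities of the stationary limit are uniformly bounded and Lipschitz, and depend only on the max-norm distance between the sites. We assume strong mixing, but at no specified rate. Suppose that the density has smoothness $s\in[1,2]$ and that the two-site laws approach their limits in total variation at the rate $r^{-\tau}$. The minimax mean square error then has exact order $v_n+n^{-\tau s/(s+1)}$. Here $v_n=1$ for $N\le3$, $v_n=n^{3-N}$ for $N=4,5$, $v_n=n^{-3}\log n$ for $N=6$, and $v_n=n^{-2sN(N-3)/((2s+1)N-6)}$ for $N\ge7$. For $N\ge4$, a median of three binned kernel estimators attains this order.

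## 1 Introduction

Spatial data may come from a field $(X_i)_{i\in\mathbb Z^N}$ that is close to stationary only far from some disturbance. The object of interest is then the marginal density $f^*$ of the stationary field $(X_i^*)$ that it approaches. Suppose that we observe $X$ on $I_n=\{1,\dots,n\}^N$. For a rectangle $Q\subset I_n$, the binned kernel density estimator (BKDE) is

$$\tilde f_Q(x)=\frac1{|Q|h}\sum_{i\in Q}K\Big(\frac{x-a(X_i)}h\Big),\tag{1.1}$$

where $K$ is a kernel, $h$ is a bandwidth, and $a(y)$ is $y$ rounded down, or to the nearest point, on a grid of mesh $\delta$.

For independent data, the BKDE was studied by Scott and Sheather [12] and by Hall and Wand [5]. Harel, Lenain and Ngatchou-Wandji [6] treat locally non-stationary $\alpha$-mixing fields. Their mean square convergence theorem requires $\sum_kk^{N-1}\alpha(k)^{1/\lambda}<\infty$ for some $\lambda>1$. Mixing rates are also assumed in the unbinned theory of Tran [13] and El Machkouri [3]. Slower convergence under long memory was found by Hall and Hart [4], and Adams and Nobel [1] showed that no density estimator is consistent for all ergodic processes.

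The assumptions of [6] have one further feature: the law of $(X_i^*,X_j^*)$ is indexed by $|i-j|$, where $|\cdot|$ is the *maximum* norm. Our aim is to determine what can be achieved when this isotropy is kept and the mixing rate is removed. Under the assumptions of Section 2, with smoothness $s\in[1,2]$, the answer for stationary fields is a minimax mean square error of order

$$v_n=\begin{cases}1,&N\le3,\\ n^{3-N},&N=4,5,\\ n^{-3}\log n,&N=6,\\ n^{-2sN(N-3)/((2s+1)N-6)},&N\ge7.\end{cases}\tag{1.2}$$

Thus uniform consistency survives exactly when $N\ge4$. The rate $n^{-2sN/(2s+1)}$ of independent data survives in no dimension.

The threshold at $N=3$ has antecedents in harmonic analysis. For $N\ge3$, Misiewicz [11] proved that continuous positive definite functions of the maximum norm on $\mathbb R^N$ are constant. Koldobsky [8] proved that $|z|^{-p}$, $0<p<N$, is a positive definite distribution exactly when $p\ge N-3$.

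The threshold at $N=6$ comes from the regularity of the two-site densities. To reach it, we need more than an extremal covariance: we must build fields in which visits to very short intervals are strongly correlated, while the two-site densities remain Lipschitz and exactly isotropic. To our knowledge, the rates (1.2) are new. We do not study asymptotic normality.

Section 2 gives the notation and assumptions. Section 3 contains the results and their proofs.

## 2 General assumptions

Fix $x\in\mathbb R$, $s\in[1,2]$ and $L>0$. For vectors, $|z|=\max_k|z_k|$. We write $(f\otimes g)(y,y')=f(y)g(y')$. The Fourier transform of a summable function $C$ on $\mathbb Z^N$ is denoted by $\widehat C(t)$, $t\in[-\pi,\pi]^N$.

(A1) :

- $X^*$ is strictly stationary with marginal density $f^*$. For $i\ne j$, the pair $(X_i^*,X_j^*)$ has a density $f^*_{|i-j|}$.
- The functions $f^*$ and $f_r^*$, $r\ge1$, are continuously differentiable. They and their first derivatives are bounded by $L$. If $s>1$, then also $|f^{*\prime}(y)-f^{*\prime}(y')|\le L|y-y'|^{s-1}$.
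- For some site $i_0$, a non-increasing function $\eta$, and all $i,j$ (equal or not), the laws of $(X_i,X_j)$ and $(X_i^*,X_j^*)$ differ in total variation norm by at most $\eta(\min\{|i-i_0|,|j-i_0|\})$.

(A2) :

- $K$ is a symmetric, absolutely continuous probability density, with $\int u^2K(u)\,du<\infty$ and $\int(1+|u|)|K'(u)|\,du<\infty$.
- $0<\delta\le h\le1$, and the sides of $Q$ lie between $n/10$ and $n$.

(A3) :

- For both fields and all $u,v$, we have $\alpha_{u,v}(m)\to0$ as $m\to\infty$. Here $\alpha_{u,v}(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events determined by two sets of at most $u$ and $v$ sites, at distance at least $m$. No rate is imposed.

We omit the requirement in [6] that $X_i$ and its rounding residual have a joint density. It cannot hold, because the residual is a function of $X_i$.

Let $\mathcal P$ be the class of pairs $(X,X^*)$ satisfying (A1) and (A3) with $\eta(r)=L(1+r)^{-\tau}$, where $\tau>0$ is fixed and $i_0$ is arbitrary. The minimax risk is

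$$R_n=\inf_{\hat f}\sup_{\mathcal P}E\big[\hat f-f^*(x)\big]^2,$$

where $\hat f$ ranges over all estimators based on the unbinned data $(X_i)_{i\in I_n}$. Constants in $\lesssim$ and $\asymp$ depend only on $N,s,L,\tau,K$.

## 3 Main results

We use the Dirichlet kernel

$$D_r(t)=1+2\sum_{k=1}^r\cos kt=\frac{\sin((2r+1)t/2)}{\sin(t/2)}.$$

We also put $\Lambda(h)=1$ for $N=4,5$, $\Lambda(h)=\log(e/h)$ for $N=6$, and $\Lambda(h)=h^{6/N-1}$ for $N\ge7$.

### 3.1 Bias and mean square convergence

**Theorem 1** *Let $N\ge4$. Under (A1)–(A3),*

$$E\big[\tilde f_Q(x)-f^*(x)\big]^2\lesssim h^{2s}+\frac{\delta^2}{h^2}+n^{3-N}\Lambda(h)+\frac{n^{1-N}}h+\frac1{|Q|h^2}\sum_{i\in Q}\eta(|i-i_0|).\tag{3.1}$$

In particular, suppose that $\sum_i\eta(|i|)<\infty$, as in [6]. For $N\ge4$, the BKDE then converges in mean square whenever $h\to0$, $\delta/h\to0$ and $n^Nh^2\to\infty$.

Theorem 1 rests on the following monotonicity formula. Its first step is a lattice analogue of the second derivative test of [7]. For a bounded measurable $\varphi$, write $c_\varphi(|i-j|)=\operatorname{Cov}(\varphi(X_i^*),\varphi(X_j^*))$.

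**Lemma 1** *Under the assumptions of Theorem 1, there are numbers $\mathcal E_\ell(\varphi)\ge0$, indexed by $\ell=1,2,4,8,\dots$, with the following properties.*

(i) *$\mathcal E_{2\ell}(\varphi)\le\mathcal E_\ell(\varphi)$.*

(ii) *$\mathcal E_\ell(\varphi)=\sum_{0\le r<2\ell}\lambda_{\ell,r}c_\varphi(r)$, where the coefficients do not depend on $\varphi$ and $|\lambda_{\ell,r}|\lesssim\ell^{-3}(1+r)^{N-1}$.*

(iii) *$\operatorname{Var}\big(|Q|^{-1}\sum_{i\in Q}\varphi(X_i^*)\big)\lesssim n^{3-N}\sum_{\ell\le n}(\ell/n)^2\mathcal E_\ell(\varphi)$.*

**Proof.** Put $b_r=c_\varphi(r)-c_\varphi(r+1)$ and $B_r=(2r+1)^{N-1}b_r$. For $k\in\mathbb Z$ and $z\in\mathbb Z^{N-1}$, let $\xi_k(z)=\varphi(X^*_{(k+1,z)})-\varphi(X^*_{(k,z)})$. By isotropy,

$$\operatorname{Cov}(\xi_k(z),\xi_0(0))=\begin{cases}2b_0\mathbf 1_{z=0},&k=0,\\ b_k\mathbf 1_{|z|\le k}-b_{k-1}\mathbf 1_{|z|\le k-1},&k\ge1.\end{cases}$$

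As $m\to\infty$, the covariances of the sequence $m^{-(N-1)/2}\sum_{z\in\{1,\dots,m\}^{N-1}}\xi_k(z)$ therefore converge to $2B_0$ at lag $0$ and to $B_k-B_{k-1}$ at lag $k\ge1$. By Herglotz's theorem, these limits equal $2\int\cos kt\,d\nu(t)$ for a finite positive measure $\nu$ on $[0,\pi]$. Summing gives $B_r=\int D_r\,d\nu$. Define

$$\mathcal E_\ell(\varphi)=\int w_\ell\,d\nu,\qquad w_\ell(t)=\Big(\frac{\sin(\ell t/2)}{\ell\sin(t/2)}\Big)^4.$$

Since $w_{2\ell}(t)=w_\ell(t)\cos^4(\ell t/2)$, (i) holds.

The Fourier coefficients $\omega_r$ of $w_\ell$ are even and vanish for $|r|>2\ell-2$. Their second differences are $O(\int_0^\pi t^2w_\ell\,dt)=O(\ell^{-3})$. Hence $|\omega_r-\omega_{r+1}|\lesssim(1+r)\ell^{-3}$ for $r\ge0$. Since $w_\ell=\sum_{r\ge0}(\omega_r-\omega_{r+1})D_r$, we have

$$\mathcal E_\ell(\varphi)=\sum_{r\ge0}u_rb_r,\qquad u_r=(\omega_r-\omega_{r+1})(2r+1)^{N-1}.$$

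This gives (ii), with $\lambda_{\ell,0}=u_0$ and $\lambda_{\ell,r}=u_r-u_{r-1}$ for $r\ge1$.

For (iii), let $U,U'$ be independent and uniform on $Q$, and put $m_r=(2r+1)^{-N}P(|U-U'|\le r)$. The coordinates of $U-U'$ are independent, symmetric and unimodal, so $m_r$ is non-increasing. Also $m_r\lesssim(n+r)^{-N}$. By (A3), $c_\varphi(r)\to0$. The variance in (iii) is therefore

$$\sum_rb_rP(|U-U'|\le r)=\int W\,d\nu,\qquad W=\sum_r(2r+1)m_rD_r.$$

The series converges uniformly because $N\ge4$, and $|W|\le\sum_r(2r+1)^2m_r\lesssim n^{3-N}$.

The sequence $(2r+1)m_r$ has total variation at most $4\sum_r m_r\lesssim n^{1-N}$, and the partial sums of the $D_r(t)$ are $O(t^{-2})$. Summation by parts thus gives $|W(t)|\lesssim n^{1-N}t^{-2}$. Finally,

$$\min\{1,(nt)^{-2}\}\lesssim\sum_{\ell\le n}(\ell/n)^2w_\ell(t),$$

as one sees by keeping the largest dyadic $\ell\le\min\{n,\pi/t\}$. ∎

**Proof of Theorem 1.** Let $\varphi_0(y)=h^{-1}K((x-a(y))/h)$. With $u=(x-y)/h$,

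$$|h\varphi_0(y)-K(u)|\le\int_{|v|\le\delta/h}|K'(u+v)|\,dv.$$

It follows that $\int(1+|y-x|/h)\varphi_0(y)\,dy\lesssim1$. By Taylor's formula, it also follows that $\mu=\int\varphi_0f^*$ satisfies $|\mu-f^*(x)|\lesssim h^s+\delta/h$. Moreover, $\varphi_0\lesssim1/h$.

Put $h_j=2^jh$ for $0\le j\le J$, where $h_J\in(1/2,1]$. For $j\ge1$, let $\varphi_j$ be constant on $[x-h_j,x+h_j]$, zero elsewhere, and of the same integral as $\varphi_0$. Then $c_{\varphi_j}(0)\lesssim1/h_j$. Next,

$$\varphi_j\otimes\varphi_j-\varphi_{j+1}\otimes\varphi_{j+1}=(\varphi_j-\varphi_{j+1})\otimes\varphi_j+\varphi_{j+1}\otimes(\varphi_j-\varphi_{j+1}).$$

The function $\varphi_j-\varphi_{j+1}$ has integral zero, and its first absolute moment about $x$ is $O(h_j)$. Since $f_r^*-f^*\otimes f^*$ is uniformly Lipschitz,

$$\sup_{r\ge1}|c_{\varphi_j}(r)-c_{\varphi_{j+1}}(r)|\lesssim h_j.$$

Fix a dyadic $\ell$, and let $\ell_j$ be the largest power of two not exceeding $\min\{\ell,h_j^{-2/N}\}$. Parts (ii) and (i) of Lemma 1 give

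$$\begin{aligned}\mathcal E_{\ell_j}(\varphi_j)&\le\mathcal E_{\ell_j}(\varphi_{j+1})+O\big(\ell_j^{-3}h_j^{-1}+\ell_j^{N-3}h_j\big)\\&\le\mathcal E_{\ell_{j+1}}(\varphi_{j+1})+O\big(\ell^{-3}h_j^{-1}+h_j^{6/N-1}\big).\end{aligned}$$

We have $\ell_J=1$ and $\mathcal E_1(\varphi_J)\lesssim1$. Summing over $j$ yields

$$\mathcal E_\ell(\varphi_0)\le\mathcal E_{\ell_0}(\varphi_0)\lesssim\ell^{-3}h^{-1}+\Lambda(h).$$

By (iii), the estimator computed from $X^*$ has variance $O(n^{3-N}\Lambda(h)+n^{1-N}/h)$.

Replacing $X^*$ by $X$ changes $E[(\varphi_0(X^*_i)-\mu)(\varphi_0(X^*_j)-\mu)]$ by at most a constant times $h^{-2}[\eta(|i-i_0|)+\eta(|j-i_0|)]$. Averaging over $i,j\in Q$ proves (3.1). ∎

### 3.2 Minimax lower bound

Our least favorable fields hide a change of density in the fluctuations of Gaussian fields. These Gaussian fields are isotropic up to a summable error, which we then cancel exactly. We begin with an explicit covariance.

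**Lemma 2** *For $N\ge1$ and $0<\rho<1$, let $c_\rho(r)=\sum_{j\ge r}\rho^j(2j+1)^{2-N}$ and $C_\rho(z)=c_\rho(|z|)$. Then*

$$\widehat C_\rho(t)\ge\frac{1-\rho}{((1-\rho)^2+N^2|t|^2)^2}.$$

**Proof.** Put $d_j=D_j/(2j+1)$. Then $\widehat C_\rho(t)=\sum_j\rho^j(2j+1)^2\prod_kd_j(t_k)$. For $v,w\in(0,\pi]$, direct integration gives the classical product formula for the characters of $SO(3)$:

$$d_j(v)d_j(w)=\int_{|v-w|}^{v+w}d_j(u)\,\frac{\sin(u/2)\,du}{4\sin(v/2)\sin(w/2)}.$$

The measure on the right is a probability measure, as the case $j=0$ shows, and $d_j(2\pi-u)=d_j(u)$. By iteration, $\prod_kd_j(t_k)=E\,d_j(\Theta)$, where $0\le\Theta\le\min\{\pi,N|t|\}$ and the law of $\Theta$ does not depend on $j$.

Applying $1+2\rho\,\partial_\rho$ to $\sum_j\rho^jD_j(u)=(1+\rho)/(1-2\rho\cos u+\rho^2)$ gives

$$\sum_j\rho^j(2j+1)^2d_j(u)=\frac{(1-\rho)(1+4\rho+\rho^2+2\rho\cos u)}{(1-2\rho\cos u+\rho^2)^2}\ge\frac{1-\rho}{((1-\rho)^2+u^2)^2}.$$

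Put $u=\Theta$ and take expectations. ∎

The next lemma multiplies the long-range correlations by $\ell^{N-3}$ while keeping the variance equal to one.

**Lemma 3** *Let $N\ge4$ and $n\ge2$, and let $1\le\ell\le n^{2/3}$ be an integer. There are a summable covariance $\Gamma$ on $\mathbb Z^N$, with $\Gamma(0)=1$ and $\widehat\Gamma\ge1/2$, and a sequence $T$, such that*

$$|\Gamma(z)|\lesssim(1+|z|/\ell)^{3-N},\qquad|T(r)|\lesssim1,\qquad\sum_z|\Gamma(z)-T(|z|)|\lesssim\ell^N.\tag{3.2}$$

*Moreover, the matrix $\Gamma_n=(\Gamma(i-j))_{i,j\in I_n}$ satisfies*

$$\mathbf 1^\top\Gamma_n^{-1}\mathbf 1\lesssim(n/\ell)^{N-3}.\tag{3.3}$$

**Proof.** Take $\rho=1-1/n$, $c=c_\rho$ and $C=C_\rho$. The $k$-th derivative of $y\mapsto\rho^y$ on $[0,\infty)$ is $O((1+y)^{-k})$, uniformly in $n$. Hence the finite differences of $c$ satisfy

$$|\nabla^kc(r)|\lesssim(1+r)^{3-N-k},\qquad0\le k\le4.\tag{3.4}$$

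*Step 1: reducing the variance.* Let $\lambda$ be the law of the difference of two independent uniform variables on $\{1,\dots,\ell\}$. For each set $S$ of three coordinates and each choice of signs $(\sigma_k)_{k\in S}$, let $\lambda_{S,\sigma}$ be the law of

$$U_0\sum_{k\in S}\sigma_k\mathbf e_k+\sum_{k\notin S}U_k\mathbf e_k.$$

Here the $\mathbf e_k$ are the unit vectors and the $U$'s are independent with law $\lambda$. There are $p=8\binom N3$ choices of $(S,\sigma)$, and $0\le\widehat\lambda_{S,\sigma}\le1$.

Let $M$ be the convolution of all the signed measures $(\delta_0-\lambda_{S,\sigma})^{*2}$, where $\delta_0$ is the unit mass at the origin. It has total mass zero, total variation at most $4^p$, and support in $\{|z|\le R\}$, where $R=2p\ell$.

Put $A=C-M*C$. Since $0\le1-\widehat M\le2\sum\widehat\lambda_{S,\sigma}$, the function $A$ is a covariance. Each $\lambda_{S,\sigma}$ lives on an $(N-2)$-dimensional sublattice and has atoms of size at most $\ell^{2-N}$. Therefore

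$$A(0)\le2\sum_{S,\sigma}(\lambda_{S,\sigma}*C)(0)\lesssim\ell^{2-N}\sum_{r<\ell}(1+r)^{N-3}c(r)\lesssim\ell^{3-N}.$$

Choose a constant $b>0$ such that $b\ell^{N-3}A(0)\le1/2$ for all $\ell$ and $n$. Define

$$\Gamma(0)=1,\qquad\Gamma(z)=b\ell^{N-3}A(z)\quad(z\neq0),\qquad T(r)=b\ell^{N-3}c(r)\mathbf 1_{r>4R}.$$

Then $\widehat\Gamma\ge\frac12+b\ell^{N-3}\widehat A$.

*Step 2: the isotropy error.* Let $|z|=r>4R$. Since $M$ has total mass zero, (3.4) gives $|M*C(z)|\lesssim\ell r^{2-N}$. The first two bounds in (3.2) follow from this and (3.4).

Call $z$ exceptional if at least four of its coordinates satisfy $|z_k|\ge r-2R$. There are $O(\ell^3r^{N-4})$ exceptional points of norm $r$.

If $z$ is not exceptional, choose $S$ containing all such coordinates, and let $\sigma_k$ be the sign of $z_k$ (either sign if $z_k=0$). Every $w$ with $|w-z|\le R$ then satisfies $|w|=\max_{k\in S}\sigma_kw_k$. Within this neighborhood, a step drawn from $\lambda_{S,\sigma}$ changes the norm by exactly $U_0$. Hence, for $|w-z|\le R-2\ell$,

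$$\big|(\delta_0-\lambda_{S,\sigma})^{*2}*C(w)\big|=\big|(\delta_0-\lambda)^{*2}*c\,(|w|)\big|\lesssim\ell^4r^{-1-N}.$$

The last bound follows from (3.4) with $k=4$, because $\lambda$ is symmetric and supported in $(-\ell,\ell)$. Convolving with the remaining factors of $M$ gives $|M*C(z)|\lesssim\ell^4r^{-1-N}$.

Combining the two cases,

$$\sum_{|z|>4R}|M*C(z)|\lesssim\ell^4\sum_{r>4R}r^{-2}\lesssim\ell^3.$$

The remaining $O(\ell^N)$ points contribute at most one each to the sum in (3.2). This proves (3.2).

*Step 3: the cost of a shift.* If $|t|\le1/(N\ell)$, then $\widehat\lambda_{S,\sigma}(t)\ge1/2$, so $1-\widehat M(t)\ge3/4$. For such $t$, Lemma 2 gives

$$\widehat\Gamma(t)\gtrsim\ell^{N-3}n^3(1+n|t|)^{-4}.$$

Let $F(i)=F_0(i/n)$, where $F_0$ is smooth, compactly supported and equal to one on $[0,1]^N$. Summation by parts gives $|\widehat F(t)|\lesssim n^N(1+n|t|)^{-2N}$.

For $w=\Gamma_n^{-1}\mathbf 1$, we have $\mathbf 1^\top\Gamma_n^{-1}\mathbf 1=\sum_{i\in I_n}w_iF(i)=w^\top\Gamma_nw$. Parseval's identity and the Cauchy–Schwarz inequality now give

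$$\mathbf 1^\top\Gamma_n^{-1}\mathbf 1\le(2\pi)^{-N}\int\frac{|\widehat F|^2}{\widehat\Gamma}\lesssim(n/\ell)^{N-3}+n^N(\ell/n)^{3N}.$$

The two terms come from $|t|\le1/(N\ell)$ and from its complement. The second is at most one. ∎

We need bounded functions of these Gaussian fields that keep the error summable.

**Lemma 4** *For $0<\Delta\le1/2$, there is a function $\psi_\Delta$, bounded by an absolute constant, with the following properties. Let $G,G'$ be jointly Gaussian standard variables with correlation $\varrho$. Then $E\psi_\Delta(G\pm\Delta)=\pm m_\Delta$, where $\Delta/2\le m_\Delta\le\Delta$. Also, uniformly in $\Delta$,*

$$\operatorname{Cov}\big(\psi_\Delta(G\pm\Delta),\psi_\Delta(G'\pm\Delta)\big)=\varrho+O(|\varrho|^5),$$

*and this covariance is the same for both signs.*

**Proof.** Let $\kappa\ge3/8$ be the mean of $(\cos y-\cos\Delta)^4$ over a period. Let $\Psi$ be the odd trigonometric polynomial with

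$$\Psi'(y)=1-(\cos y-\cos\Delta)^4/\kappa.$$

Multiply its coefficient of $\sin ky$ by $e^{k^2/2}$, for $k\le4$, to obtain $\psi_\Delta$. Then $E\psi_\Delta(G+y)=\Psi(y)$, and $m_\Delta=\Psi(\Delta)\in[\Delta/2,\Delta]$.

By Mehler's formula, the covariance is $\sum_{k\ge1}\Psi^{(k)}(\Delta)^2\varrho^k/k!$ for either sign. Here $\Psi'(\Delta)=1$, the terms $k=2,3,4$ vanish, and the remaining coefficients sum to at most $\sup\psi_\Delta^2$. ∎

Fix a smooth density $f_0$ that equals a constant $\theta>0$ on $[x-1,x+1]$, and such that $f_0$ and $f_0\otimes f_0$ satisfy the bounds of (A1) with $L/2$. A sufficiently wide dilation of a flat-topped density will do. Fix also a smooth $g$ supported in $[-1,1]$, with $|g|\le1$, $\int g=0$, and $g=1$ on $[-1/4,1/4]$. From now on,

$$h_k=4^{-k},\qquad g_k(y)=g((y-x)/h_k),\qquad V_k=[x-h_k,x+h_k].$$

Note that $g_k=1$ on $V_{k+1}$, and that at each point at most one $g_k'$ is nonzero.

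For a single scale, the next lemma is related to the realizability of small summable pair correlations by point processes (see Kuna, Lebowitz and Speer [10]). For $N=6$ we need constants that do not depend on the number of nested scales.

**Lemma 5** *There is $\varepsilon_0>0$, depending only on $\theta$, with the following property. Let $e_0,\dots,e_m$ be even functions on $\mathbb Z^N\setminus\{0\}$ with*

$$\sup_z|e_k(z)|\le\varepsilon_0h_k,\qquad\sum_z|e_k(z)|\le\varepsilon_0/h_k.$$

*Then there is a strictly stationary field $Z$, mixing as in (A3), with marginal density $f_0$ and two-site densities $f_0\otimes f_0+\sum_ke_k(i-j)\,g_k\otimes g_k$.*

**Proof.** Put $q_k=4|e_k|/\theta^2$ and $p_k=\theta|V_k|$. Choose $\varepsilon_0$ so small that

$$\prod_k(1+3\sup q_k)\le2,\qquad\sum_k\sup|e_k|\le\frac{\theta^2}2,\qquad p_k\sum_zq_k(z)\le\frac1{16}.$$

Start with independent variables of density $f_0$, and modify them in steps $k=0,\dots,m$. Let $H_k$ be the set of sites whose values lie in $V_k$ just before step $k$. We maintain three properties at that time.

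(a) The marginal density is $f_0$, and the two-site densities are $f_0\otimes f_0+\sum_{l<k}e_l(i-j)g_l\otimes g_l$.

(b) Given $H_k$ and the values outside $H_k$, the values on $H_k$ are independent and uniform on $V_k$.

(c) Any three distinct sites all belong to $H_k$ with probability at most $p_k^3\prod_{l<k}(1+3\sup q_l)$.

They hold for $k=0$. At step $k$, declare each pair $\{i,j\}$ open with probability $q_k(i-j)$, independently of everything else. Call an open pair contained in $H_k$ eligible if it meets no other open pair contained in $H_k$. By (a), $P(i,j\in H_k)\ge p_k^2/2$. By (c) and a union bound,

$$P(\{i,j\}\text{ is eligible})\ge q_k(i-j)\Big(\frac{p_k^2}2-4p_k^3\sum_zq_k(z)\Big)\ge|V_k|^2|e_k(i-j)|.$$

Thin the eligible pairs with independent coins, so that $\{i,j\}$ is retained with overall probability exactly $|V_k|^2|e_k(i-j)|$. The retained pairs are disjoint. On each of them, redraw the two values from the density

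$$|V_k|^{-2}\big(1+\operatorname{sgn}(e_k(i-j))\,g_k\otimes g_k\big)\quad\text{on }V_k^2.$$

This density has uniform marginals. By (b), the conditional law of the values at two given sites changes only when those sites form a retained pair. Their joint density therefore gains exactly $e_k(i-j)g_k\otimes g_k$, which preserves (a).

The new density is constant in each variable on $V_{k+1}$, which preserves (b).

Given $H_k$ and the retained pairs, three sites of $H_k$ all lie in $H_{k+1}$ with probability $4^{-3}$, or at most twice this if two of them form a retained pair. Given $H_k$, the latter event has probability at most $3\sup q_k$. This preserves (c).

The final field is a translation-equivariant function of i.i.d. variables attached to the sites, if we attach the variables of each pair to its lexicographically smaller site. It is therefore stationary.

The value $Z_0$ is either the initial value or the value drawn for some pair $\{0,j\}$ at some step. The index specifying which case occurs takes countably many values. By the martingale convergence theorem, $Z_0$ thus equals a function of the variables at distance less than $r/2$, outside an event of probability $\epsilon(r)\to0$. Hence $\alpha_{u,v}(r)\le3(u+v)\epsilon(r)$. ∎

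**Theorem 2** *For all $N\ge1$, $s\in[1,2]$, $L>0$ and $\tau>0$,*

$$R_n\asymp v_n+n^{-\tau s/(s+1)}\qquad(n\to\infty),\tag{3.5}$$

*with $v_n$ as in (1.2). Over the stationary members of $\mathcal P$, those with $X=X^*$, the minimax risk is of order $v_n$. For $N\ge4$, the order (3.5) is attained by a median of three BKDEs, without knowledge of $i_0$.*

**Proof.** For $N\ge4$, put $\gamma=\max\{0,1-6/N\}$ and $h_*=n^{-(N-3)/(2s+\gamma)}$. Since $s\ge1$, we have $h_*\ge n^{-N/3}$. It follows that

$$h_*^{2s}+n^{1-N}/h_*\lesssim n^{3-N}\Lambda(h_*)\asymp v_n.\tag{3.6}$$

*Upper bound.* For $N\le3$, the estimator $0$ has risk at most $L^2$. Let $N\ge4$. For stationary fields, apply Theorem 1 with $\eta=0$, $h=h_*$ and $\delta\le h^{s+1}$.

In general, take $h=\max\{h_*,n^{-\tau/(2s+2)}\}$ and $\delta\le h^{s+1}$. With $m=\lfloor n/5\rfloor$, compute (1.1) on the three slabs

$$\{i\in I_n:2lm<i_1\le(2l+1)m\},\qquad l=0,1,2.$$

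At least two slabs are at distance more than $m/2$ from $i_0$. By (3.1) and (3.6), the estimators on these two have risk $O(v_n+n^{-\tau s/(s+1)})$. The median lies between them, so it satisfies the same bound.

*Lower bound $v_n$ for $N\ge4$.* Let $k_*$ be the largest $k$ with $h_k\ge h_*$. Choose the set of scales

$$\mathcal J=\{0\}\quad(N=4,5),\qquad\mathcal J=\{0,\dots,k_*\}\quad(N=6),\qquad\mathcal J=\{k_*\}\quad(N\ge7).$$

For $k\in\mathcal J$, put

$$\ell_k=\lfloor h_k^{-2/N}\rfloor\le n^{2/3},\qquad\Delta_k=|\mathcal J|^{-1/2}(\ell_k/n)^{(N-3)/2}.$$

For large $n$, all the $\Delta_k$ are at most $1/2$. Let $\Gamma^{(k)}$ and $T_k$ be given by Lemma 3 with $\ell=\ell_k$, and let $G^{(k)}$ be independent centered Gaussian fields with these covariances. For a small constant $\varepsilon>0$ and a common sign $\pm$, set

$$W_i^{(k)}=\varepsilon\sqrt{h_k}\,\psi_{\Delta_k}\big(G_i^{(k)}\pm\Delta_k\big),\qquad e_k(z)=\varepsilon^2h_kT_k(|z|)-\operatorname{Cov}\big(W_0^{(k)},W_z^{(k)}\big).$$

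Put $e_k=0$ for $k\notin\mathcal J$. By Lemma 4, $e_k$ does not depend on the sign. Since $5(N-3)>N$, (3.2) gives $\sum_z|\Gamma^{(k)}(z)|^5\lesssim\ell_k^N$. Lemmas 3 and 4 then give

$$\sup|e_k|\lesssim\varepsilon^2h_k,\qquad\sum_z|e_k(z)|\lesssim\varepsilon^2h_k\ell_k^N\le\varepsilon^2/h_k.$$

For small $\varepsilon$, Lemma 5 provides a field $Z$, which we take independent of the Gaussian fields.

At each site, toss an independent fair coin. On heads, put $X_i=Z_i$. On tails, draw $X_i$, using independent randomness, from the density $f_0+\sum_kW_i^{(k)}g_k$. This function is nonnegative for small $\varepsilon$, because $\sum_k\sqrt{h_k}\le2$.

The field $X=X^*$ is stationary. Its marginal and two-site densities are

$$f_\pm=f_0\pm\sum_{k\in\mathcal J}\mu_kg_k,\qquad f_\pm\otimes f_\pm+\frac{\varepsilon^2}4\sum_{k\in\mathcal J}h_kT_k(|i-j|)\,g_k\otimes g_k,\tag{3.7}$$

where

$$\mu_k=\tfrac12\varepsilon\sqrt{h_k}\,m_{\Delta_k}\asymp\varepsilon|\mathcal J|^{-1/2}n^{(3-N)/2}h_k^{3/N-1/2}.$$

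Our choice of $\mathcal J$ ensures that $\mu_k\lesssim\varepsilon h_k^s$. At most one $g_k'$ is nonzero at any point, so the densities (3.7) satisfy (A1) when $\varepsilon$ is a sufficiently small constant.

To check (A3), we use the theorem of Kolmogorov and Rozanov [9]: the maximal correlation between two jointly Gaussian families equals that between their linear spans. Since $\widehat\Gamma^{(k)}\ge1/2$, the mixing coefficient of $G^{(k)}$ at distance $r$ is at most $2\sum_{|z|\ge r}|\Gamma^{(k)}(z)|$, which tends to zero. Mixing coefficients are subadditive over independent fields [2, Theorem 5.1]. Both versions of $X$ therefore belong to $\mathcal P$.

Under either sign, the sample is the same function of $(G_i^{(k)}\pm\Delta_k)_{i\in I_n,k\in\mathcal J}$ and of independent variables whose law does not depend on the sign. By (3.3), the Kullback–Leibler divergence between the two sample laws is at most

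$$2\sum_{k\in\mathcal J}\Delta_k^2\,\mathbf 1^\top(\Gamma^{(k)}_n)^{-1}\mathbf 1\lesssim1.$$

If this divergence is at most $\kappa$, every test between the two laws has maximal error probability at least $e^{-\kappa}/4$ [14, Theorem 2.2]. Hence

$$R_n\gtrsim\big(f_+(x)-f_-(x)\big)^2=4\Big(\sum_{k\in\mathcal J}\mu_k\Big)^2\asymp n^{3-N}\Lambda(h_*)\asymp v_n.$$

*Lower bound for $N\le3$.* Use the same construction with $\mathcal J=\{0\}$, $\Delta_0=1/2$, an i.i.d. field $Z$ of density $f_0$, and

$$\Gamma=\tfrac12\big(\delta_0+C_\rho/c_\rho(0)\big).$$

This covariance is already isotropic, so no correction is needed. Membership in $\mathcal P$ follows as before.

As $\rho\uparrow1$, we have $c_\rho(0)\to\infty$, while $c_\rho(0)-c_\rho(r)$ stays bounded for each $r$. Thus $\Gamma_n\to\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$, and

$$\mathbf 1^\top\Gamma_n^{-1}\mathbf 1\to\frac{2n^N}{n^N+1}<2.$$

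For $\rho$ close to one, the divergence is at most one, while $f_+(x)-f_-(x)\ge\varepsilon/4$. Hence $R_n\gtrsim1$.

*Lower bound $n^{-\tau s/(s+1)}$.* Let $h=n^{-\tau/(2s+2)}$, $i_0=(1,\dots,1)$, and $f_\pm(y)=f_0(y)\pm\varepsilon h^sg((y-x)/h)$.

In the first model, $X=X^*$ is i.i.d. with density $f_+$. In the second, $X^*$ is i.i.d. with density $f_0$. To obtain $X$ in that model, choose one fair random sign and, given it, draw independent values from $f_\pm$ on $I_n$ and from $f_0$ elsewhere.

In the second model every marginal density is $f_0$. Only pairs of distinct sites in $I_n$ have altered laws, and the total variation norm of the change is at most $4\varepsilon^2h^{2s+2}=4\varepsilon^2n^{-\tau}$. Sets of sites at distance at least $n$ carry independent values. Both models thus belong to $\mathcal P$ for small $\varepsilon$.

The second sample law dominates one half of the first. For any estimator, the sum of the two risks is therefore at least $\frac14(f_+(x)-f_0(x))^2\asymp n^{-\tau s/(s+1)}$. ∎

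**Remark 1** The summability of $\eta$ assumed in [6] corresponds to $\tau>N$. Without a mixing rate, it does not always make the non-stationarity negligible. For $s=2$ and $N\ge13$, the second term of (3.5) dominates on the nonempty range $N<\tau<6N(N-3)/(5N-6)$.

**Remark 2** Isotropy is essential. If the two-site densities may depend on the vector $i-j$, the proof for $N\le3$ applies in every dimension, with $\rho^{|z_1|+\dots+|z_N|}$ in place of $C_\rho(z)/c_\rho(0)$. No estimator is then uniformly consistent.
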